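# The Cost of Patching a Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent receives $n$ observations of $m$ explanatory variables, one at a time. At every date she must hold a regression whose $R^2$ is at least a fixed $r>0$. Some $k$ variables would serve at all dates, but she does not know which. How many different variables will she use? Naive strategies need at most $\min\{n,\,k+k^2\ln m\}$ in expectation. We show that in the worst case this is nearly optimal, even for a Bayesian with unlimited computing power who faces i.i.d. observations. If $m$ exceeds a power of $k$ that depends on $r$ and $\varepsilon$, every strategy needs order $\min\{n,\,k^{2-\varepsilon}\log m\}$ variables. If also $\log m\ge k^{\varepsilon}$, the exact order is $\min\{n,\,k^2\log m\}$. For perfect fit, a corresponding lower bound holds for 0–1 data, where association rules with $k$ exceptions can be maintained with only $O(k\log m\log n)$ variables.

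> "*Any statement can be held true come what may, if we make drastic enough adjustments elsewhere in the system.*" – Quine (1951)

## 1 Introduction

People seldom give up a theory because of one awkward fact. They add a qualification and carry on. Consider the following exchange.

> Carol: "Countries that borrow in their own currency don't default."
>
> Dan: "Russia did, in 1998."
>
> Carol: "Russia was defending an exchange rate. Leave those cases out."
>
> Dan: "And when I bring you the next case?"
>
> Carol: "I'll add another condition. If the truth is simple, I won't need many."

Is Carol right? She chooses each amendment before she hears the next case, so some amendments will prove unnecessary. She may still hope that the waste will be small if she chooses them well.

We study this question in the framework of Aragones, Gilboa, Postlewaite, and Schmeidler (2005, hereafter AGPS). They describe a knowledge base as a matrix of observations, and distinguish two kinds of regularities in it. *Association rules* are if–then statements such as Carol's. *Functional rules* are exemplified by linear regressions. AGPS prove that deciding whether a simple and accurate regression exists is NP-Complete, and they remark that association rules pose a similar difficulty. They also suggest that people revise their rules a few variables at a time, and that progress may require a "paradigm shift". They do not model this process.

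We let the knowledge base grow, remove all computational constraints, and count the variables that an agent goes through. By this measure the two kinds of rules are very different.

For association rules, Carol is essentially right. If $k$ exceptions suffice in hindsight, known methods use $k$ times a product of two logarithms.

For regressions she is wrong. Suppose that there are $m$ variables to choose from, where $m$ is a large enough power of $k$. We construct an environment in which $k$ variables fit the data perfectly, yet every way of keeping $R^2$ above a given positive level uses nearly $k^2\log m$ variables. This is about what an agent would use if, after each failure, she discarded her rule and drew a new one at random from those not yet refuted. Thus, in the worst case, careful amendment saves almost nothing over starting afresh.

Section 2 presents the model and the benchmarks. Section 3 states the main results. Section 4 discusses their limits, their implications, and earlier work. Proofs are in the appendix.

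## 2 Rules in a Growing Knowledge Base

A *history* is a sequence of observations $(x_t,y_t)\in\mathbb R^m\times\mathbb R$, for $t=1,\dots,n$, where $n\ge2$. For a set $K$ of explanatory variables, let $R_K^2(t)$ be the coefficient of determination when $Y$ is regressed on $K$ and an intercept, using the first $t$ observations. It equals 1 by convention if $y_1=\dots=y_t$. Throughout, $\log$ is to base 2.

Fix $r\in(0,1]$. A set $K$ is *adequate* at date $t$ if $R^2_K(t)\ge r$. For $k\le m$, a history is *$k$-simple* if some set of at most $k$ variables is adequate at every date.

A *strategy* chooses an adequate set $K_t$ after seeing the first $t$ observations. It may randomize, and it need not be computable. Its *cost* is
$$|K_1\cup\dots\cup K_n|.$$
The agent sees all $m$ variables and re-estimates her coefficients freely. She pays only when she first puts a variable to use.

The cost has two readings. For an agent who drops variables, it measures turnover. For an agent who only patches, so that $K_1\subseteq K_2\subseteq\cdots$, it is the complexity of her final rule. The two agents can attain the same costs, because keeping a variable never lowers $R^2$.

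Let $P_r(n,m,k)$ be the infimum, over strategies, of the worst expected cost on a $k$-simple history. The history does not depend on the agent's random choices. A standard argument gives a first benchmark.

**Theorem 1** *For every $r\in(0,1]$, $\;P_r(n,m,k)\le\min\{n,\;k+k^2\ln m\}$.*

The first bound comes from adding at most one variable per observation. The second comes from listing all sets of $k$ variables in random order and using the first that has never failed. This strategy makes no attempt to reuse variables, so one would expect to improve on it.

For association rules one can. Let all entries be 0 or 1, and consider the rule "$Y=0$, unless $X_j=1$ for some $j\in K$". Say that $K$ *accounts for* the data if the rule has no counterexample and its exceptions exclude no observation with $Y=0$. In the terms of AGPS, the rule is then perfectly accurate and as general as possible.

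**Proposition 1** *There is a randomized strategy whose set $K_t$ accounts for the first $t$ observations at every date, and whose expected cost is at most $1+2(1+k+k\log m)\ln n$, on every 0–1 history that some $k$ variables account for.*

The proof combines Littlestone's (1988) Winnow algorithm with the rounding used for online set cover (Alon et al. (2009), Buchbinder and Naor (2009)). We include it for comparison.

## 3 The Cost of Revising a Regression

For $\varepsilon\in(0,1)$, define
$$L_\varepsilon(k,m)=\begin{cases}k^2\log m&\text{if }\log m\ge k^\varepsilon,\\ k^{2-\varepsilon}\log m&\text{otherwise.}\end{cases}$$
Our main result is that Theorem 1 is nearly tight when there are enough variables.

**Theorem 2** *For every $r\in(0,1]$ and $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following holds whenever $k\ge2$, $m\ge k^C$, and $n\ge2$. There is a finite family of distributions over observations, under each of which $Y$ is exactly a linear function of at most $k$ variables. If one of them is chosen uniformly at random and the observations are drawn i.i.d. from it, then every strategy has expected cost at least*
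$$c\,\min\{n,\;L_\varepsilon(k,m)\}.$$
*In particular, this is a lower bound on $P_r(n,m,k)$.*

The strategy may be tailored to the family. The bound therefore applies to a Bayesian with the correct prior.

When $m\ge k^C$ and $\log m\ge k^\varepsilon$, Theorems 1 and 2 give
$$P_r(n,m,k)=\Theta\big(\min\{n,\;k^2\log m\}\big),$$
with constants that depend on $r$ and $\varepsilon$. When we know only that $m\ge k^C$, they determine $P_r$ to within a factor $O(k^\varepsilon)$.

One may also compare the agent's cost with the $k$ variables needed in hindsight. Take $m=n^C$, with $C$ a large enough integer. Theorem 1, together with Theorem 2 for $k=\lceil\sqrt n\rceil$, yields
$$\Omega\big(n^{1/2-\varepsilon}\big)\;\le\;\max_k\frac{P_r(n,m,k)}{k}\;\le\;O\big(\sqrt{n\log n}\big).$$
For association rules on a knowledge base of the same size, the ratio is $O(\log^2n)$.

For perfect fit, the contrast survives when regressions are restricted to the same kind of data as association rules.

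**Theorem 3** *Let $r=1$. For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following holds whenever $k\ge2$ and $m\ge k^C$. There is a distribution over $k$-simple histories of $m$ observations, with all entries in $\{0,1\}$, under which every strategy uses in expectation at least $c\,L_\varepsilon(k,m)$ different variables during the last $\lfloor k\log m\rfloor$ dates alone.*

The proofs have two parts. First, the true rule encodes a long string of random bits, and an observation reveals at most one of them. Each new bit refutes the agent's current coefficients with probability at least one half. The coefficient vectors so refuted are linearly independent.

Independence alone costs only one variable per refutation. The second part makes it cost nearly $k$. We construct background observations that are consistent with every string. Among the coefficient vectors that fit them, any $F$ that are independent in the relevant coordinates involve nearly $Fk$ variables in total, as long as $F$ does not exceed the length of the string. The agent may use arbitrary real coefficients, so the construction must prevent her from saving variables by cancellation. It must also leave room for nearly $k\log m$ hidden bits.

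## 4 Discussion

### 4.1 The sharpness of the bounds

Two gaps remain. When $m$ is a fixed power of $k$, we do not know whether the loss of $k^\varepsilon$ is necessary. Also, our exponent $C$ grows as $\varepsilon$ shrinks, so we do not determine $P_r$ when $m$ is as small as $k^2$.

### 4.2 The relevance of the worst case

Our environments are constructed, and their variables are highly collinear. Some such feature is needed. Suppose that $r=1$ and that any $2k$ variables, together with the intercept, are linearly independent on the first $2k+1$ observations. These observations then identify the true rule, and a cost of $3k+1$ is attainable.

For $r<1$, the proof of Theorem 2 also multiplies some observations by a very large constant. We make no claim about well-conditioned data, or about 0–1 data with $r<1$.

Finally, the agent must have an adequate rule at every date. If she could suspend judgment until date $n$, she would need only $k$ variables.

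### 4.3 Implications

*Paradigm shifts.* Consider an agent who never holds more than $k$ variables, in the environment of Theorem 3 with $m$ large. Over the last $\lfloor k\log m\rfloor$ dates she adopts, on average, at least order $k^{1-\varepsilon}$ new variables per observation. When $\log m\ge k^\varepsilon$, this is a constant fraction of her rule. Wholesale revision is then routine, although the true rule never changes and she overlooks nothing.

*Rules and cases.* A rule is valued partly as a short summary of many cases. In the environment of Theorem 2 with $n\le L_\varepsilon(k,m)$, an agent who only patches ends up, in expectation, with a constant number of variables per observation. The number of terms in her rule is proportional to the number of cases it summarizes.

*Fact-free learning.* A newcomer who reads the whole knowledge base can offer this agent a much simpler rule without telling her any new fact. In AGPS such an offer is possible because search is hard. Here it is possible because the agent had to choose variables as the facts arrived, and was unwilling to drop them.

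### 4.4 Related literature

For a fixed knowledge base, the hardness of selecting variables was shown by Natarajan (1995) and by AGPS. Foster, Karloff, and Thaler (2015) prove strong hardness of approximation. Gerchinovitz (2013) and Foster, Kale, and Karloff (2016) study sparse regression with sequential observations. Their criterion is prediction error, and the lower bound in the latter paper is computational. Our bounds concern the number of variables used, and they need no complexity assumption. Hong, Stein, and Yu (2007) and Ortoleva (2012) model changes of paradigm by particular updating rules, whereas we bound the amount of revision under every strategy.

The closest work is on online set cover, where the ratio of cost to the hindsight optimum is $O(\log m\log n)$ for $m$ sets and $n$ elements (Alon et al. (2009)). Levin (2026) proves a nearly matching lower bound for randomized algorithms. Doron-Arad and Naor (2026) prove a lower bound of $\Omega(\sqrt m)$ by repeatedly halving a family of candidate covers at random, which parallels our revelation of bits. In view of the upper bound, such a ratio requires superpolynomially many elements. We find that linear equations force a polynomial ratio on knowledge bases of polynomial size, and we determine its exponent in the number of observations. We know of no earlier bound of this kind.

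Several ingredients are borrowed. The harmonic sum in Theorem 1 is familiar from paging (Fiat et al. (1991)). Forcing mistakes one bit at a time follows Littlestone (1988). Representing labels by indicator variables tied by linear equations is standard in hardness proofs (see Arora et al. (1997)). Lemma 1 is the usual existence argument for unique-neighbor expanders (see Sipser and Spielman (1996)), and our layers resemble hash trees (Merkle (1987)).

Lemma 2 bounds a version of the generalized Hamming weights of Wei (1991). Bhattiprolu, Guruswami, Lee, and Ren (2024) use real subspaces in which two independent sparse vectors have little overlap. We need a support bound that keeps growing linearly up to dimension nearly $k\log m$.

## 5 Appendix: Proofs

Write $[q]=\{1,\dots,q\}$. A vector is *supported on* $J$ if it vanishes outside $J$.

**Proof of Theorem 1:**

For the first bound, maintain a set of columns that is a basis for the column space of the data. Independent columns remain independent when a row is added, so the basis can always be extended. It has at most $n$ members. It attains the same $R^2$ as all $m$ variables together, and so it is adequate.

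For the second bound, order the sets of size $k$ uniformly at random, and use the first that has been adequate at all dates so far. Fix the history, and rank the sets by how long they survive, longest first. The set of rank $i$ is used only if it precedes the sets of ranks $1,\dots,i-1$ in the random order. This has probability $1/i$. The expected number of sets used is thus at most $1+\ln\binom mk\le1+k\ln m$. □

**Proof of Proposition 1:**

Call a variable *live* if it has equaled 0 in every observation with $y=0$ so far. Say that it *covers* an observation in which it equals 1. Give each variable an initial weight $1/m$. At each date, as long as some observation with $y=1$ is covered by live variables of total weight less than 1, double the weights of those variables.

The $k$ true variables are always live, and every doubling involves one of them. Each is doubled at most $1+\log m$ times. A doubling adds less than 1 to the total weight, so the final total is at most $1+k+k\log m$.

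At the outset, draw for each variable an independent exponential threshold with rate $2\ln n$. Let $K_t$ contain the live variables whose weights have reached their thresholds. For each observation with $y=1$ that they leave uncovered, add one live variable that covers it.

The weights do not depend on the thresholds. Hence the expected number of thresholds ever reached is at most $2\ln n$ times the final total weight. A given observation needs an added variable at a given date with probability at most $n^{-2}$. The additions therefore contribute at most 1 in expectation. □

### The construction

**Parameters.** Fix $\varepsilon$. We claim that there is $c_0=c_0(\varepsilon)>0$ such that, for all large enough $C$, all $k\ge2$, and all $m\ge k^C$, some integers $b\ge1$ and $d\ge0$ satisfy
$$2(12b)^d\le k,\qquad m^{1/(2b)}\ge512\,k^4\log^2m,\qquad(6b^2)^d\log m\ge c_0L_\varepsilon(k,m).\tag{1}$$

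First fix a constant $b$ with $(12b)^\varepsilon\ge24$, and let $d$ be the largest integer that satisfies the first inequality. Then
$$(6b^2)^d\ge(12b)^{d(2-\varepsilon)}\ge\big(k/(24b)\big)^{2-\varepsilon}.$$
The second inequality holds for large $C$. This proves the claim when $\log m<k^\varepsilon$. It also proves it when $k<2\cdot12^{\lceil2/\varepsilon\rceil}$, since $k^\varepsilon$ is then bounded.

In the remaining case, take $d=\lceil2/\varepsilon\rceil$ and $b=\lfloor(k/2)^{1/d}/12\rfloor\ge1$. The first inequality holds. Since $b\ge(k/2)^{1/d}/24$, we have $(6b^2)^d\ge k^2/(4\cdot96^d)$, which gives the third. Also $b\le k^{\varepsilon/2}\le\sqrt{\log m}$. The left side of the second inequality is therefore at least $2^{\sqrt{\log m}/2}$, while its right side is at most $512(\log m)^{2+4/\varepsilon}$. It holds for large $C$, because $\log m\ge C$.

Given (1), let $q$ be the largest power of 2 not exceeding $m^{1/(2b)}$. Set
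$$A=[q]^b,\qquad h=12b,\qquad\Lambda=\sqrt q/16,\qquad\delta=(6b)^d,\qquad T=b^{d+1}\log q.$$
Then $q\ge256k^4\log^2m$ and $\frac14\log m\le b\log q\le\frac12\log m$. Consequently,
$$\tfrac14\log m\le T\le\tfrac14k\log m,\qquad\tfrac{c_0}4L_\varepsilon(k,m)\le\delta T\le k^2\log m\le\Lambda.\tag{2}$$
Here $T$ will be the number of hidden bits, and $\delta$ the cost of a refutation.

**Lemma 1** *There are functions $f_1,\dots,f_h:A\to[q]$ such that every nonempty $S\subseteq A$ with $|S|\le\Lambda$ has an element $a$ that satisfies $f_j(a)\notin f_j(S\setminus\{a\})$ for at least $h/2$ values of $j$.*

**Proof:** Choose all function values independently and uniformly. Fix $S$ of size $p\le\Lambda$, and expose its $ph$ values one at a time. Call $f_j(a)$ a *repeat* if it equals a previously exposed value of $f_j$. Given the past, this has probability at most $\Lambda/q$.

If $S$ violates the claim, then more than $ph/2$ pairs $(a,j)$ have $f_j(a)\in f_j(S\setminus\{a\})$. At least half of these are repeats, so there are at least $3bp$ repeats. The probability of this is at most
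$$2^{12bp}(\Lambda/q)^{3bp}=q^{-3bp/2}.$$
There are at most $q^{bp}$ sets of size $p$, and $\sum_{p\ge1}q^{-bp/2}<1$. □

**Variables.** We arrange *blocks* in layers $0,\dots,d$. The blocks of layer $\ell$ are named by the words
$$w=(j_1,\dots,j_\ell,i_{\ell+1},\dots,i_d)\in[h]^\ell\times[b]^{d-\ell}.$$
Blocks in different layers are regarded as distinct. For $w$ in layer $\ell\ge1$ and $i\in[b]$, let $w[i]$ be the block of layer $\ell-1$ obtained by replacing $j_\ell$ with $i$. The number of blocks is
$$b^d\sum_{\ell=0}^d12^\ell\le2(12b)^d-1\le k-1.$$

There is a variable $X_{w,a}$ for every block $w$ and every *label* $a\in A$, and there is one further variable $X_0$. This makes at most $kq^b\le k\sqrt m\le m$ variables. Any remaining variables are zero in all observations.

Let $V\subseteq\mathbb R^m$ be the space of coefficient vectors $\beta$ that satisfy
$$\sum_{a\in A}\beta_{w,a}=\beta_0\tag{3}$$
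for every $w$ in layer 0, and
$$\sum_{a:\,a_i=z}\beta_{w,a}=\sum_{a:\,f_{j_\ell}(a)=z}\beta_{w[i],a}\tag{4}$$
for every $w$ in a layer $\ell\ge1$, every $i\in[b]$, and every $z\in[q]$.

**States.** A *state* $s$ assigns a label $s_w\in A$ to each block of layer 0. Extend it to the other layers by
$$s_w=\big(f_{j_\ell}(s_{w[1]}),\dots,f_{j_\ell}(s_{w[b]})\big).$$
Let $\beta(s)$ have coefficient 1 on $X_0$ and on each $X_{w,s_w}$, and 0 elsewhere. Then $\beta(s)\in V$, and it has at most $k$ nonzero coordinates.

Writing the labels of layer 0 in binary identifies $s$ with a string of $T$ bits $s_\tau$. For a position $\tau$ in block $w$ and for $e\in\{0,1\}$, let $g_{\tau,e}$ be the indicator vector of the coordinates $(w,a)$ whose label $a$ has bit $e$ in that position. Then
$$g_{\tau,1-s_\tau}\cdot\beta(s)=0,\qquad(g_{\tau,0}+g_{\tau,1})\cdot\beta=\beta_0\quad\text{for all }\beta\in V.\tag{5}$$

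**Lemma 2** *Let $\beta^1,\dots,\beta^F\in V$ be supported on $J$. If their restrictions to layer 0 are linearly independent, then $|J|\ge\min\{\Lambda,\delta F\}$.*

**Proof:** Assume $|J|\le\Lambda$, and let $U$ be the span of the vectors. For $\sigma\in[h]^\ell$, let *group* $\sigma$ consist of the blocks of layer $\ell$ whose names begin with $\sigma$. Let $U_\sigma$ be the space of restrictions of members of $U$ to this group. For the empty word, this space has dimension $F$. We show that, for $\ell<d$,
$$\sum_{j=1}^h\dim U_{\sigma j}\ge\frac h2\dim U_\sigma.\tag{6}$$

For each block $w$ of group $\sigma$, put $S_w=\{a:(w,a)\in J\}$. Order $S_w$ by repeatedly removing an element supplied by Lemma 1. Call $(w,a)$ *$j$-good* if $f_j(a)\ne f_j(a')$ for all later $a'\in S_w$. Every such coordinate is $j$-good for at least $h/2$ values of $j$.

List the coordinates of the group that lie in $J$ block by block, using these orders. The *leading coordinate* of a nonzero vector in $U_\sigma$ is its first nonzero one. By Gaussian elimination, there are vectors in $U$ whose restrictions form a basis of $U_\sigma$ with distinct leading coordinates.

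Fix $j$, and keep those vectors whose leading coordinates are $j$-good. Let $\beta$ be a nontrivial linear combination of them. Since the leading coordinates are distinct, the restriction of $\beta$ to the group has one of them, say $(w,a)$, as its own leading coordinate. Earlier labels of $S_w$ have coefficient zero in $\beta$, and later labels have a different value of $f_j$. Hence
$$\sum_{a':\,f_j(a')=f_j(a)}\beta_{w,a'}=\beta_{w,a}\ne0.$$
Write $w=(\sigma,i,\rho)$, and let $w'=(\sigma,j,\rho)$ in layer $\ell+1$. Then $w'[i]=w$. By (4) with $z=f_j(a)$, the vector $\beta$ is nonzero on $w'$, which belongs to group $\sigma j$.

The vectors we kept therefore have independent restrictions to group $\sigma j$. Each basis vector is kept for at least $h/2$ values of $j$, so summing over $j$ proves (6).

Iterating (6) gives
$$\sum_{\sigma\in[h]^d}\dim U_\sigma\ge(h/2)^dF=\delta F.$$
The groups of layer $d$ are disjoint, and $\dim U_\sigma$ is at most the number of coordinates of $J$ in group $\sigma$. Thus $|J|\ge\delta F$. □

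We use the lemma in the following form.

> $(\ast)$ Let $\beta^1,\dots,\beta^F\in V$ be supported on $J$, and let $g^1,\dots,g^F$ be supported on layer 0. Suppose that $g^u\cdot\beta^u\ne0$ for all $u$, and that $g^u\cdot\beta^v=0$ whenever $u<v$. Then $|J|\ge\min\{\Lambda,\delta F\}$.

Indeed, the matrix $(g^u\cdot\beta^v)$ is triangular with a nonzero diagonal, so the restrictions to layer 0 are independent.

We prove Theorem 3 first, as it is the simpler application.

**Proof of Theorem 3:**

Draw $s$ uniformly. Let $e_0$ be the unit vector of $X_0$. Present the following observations, in order:

1. $(0,0)$ and $(e_0,1)$;
2. $(g,0)$ for each equation in (3) and (4), written as $g\cdot\beta=0$;
3. $(g_{\tau,1-s_\tau},0)$ for $\tau=1,\dots,T$.

The vector $\beta(s)$ fits all of them, so the history is $k$-simple. By (1), $k\le m^{1/8}$, and $bq\le q^b\le\sqrt m$. The number of observations is therefore at most $2+kbq+T\le m$ for large $C$. Add copies of $(0,0)$ at the beginning to make it exactly $m$.

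Just before observation $\tau$ of the third stage, the agent's set supports a perfect fit. Select its coefficient vector $\beta^\tau$ by a fixed rule, as a function of that set and the data so far. The first stage forces a zero intercept and $\beta^\tau_0=1$. The second forces $\beta^\tau\in V$. Moreover, $\beta^\tau$ is orthogonal to all earlier rows of the third stage.

By (5), at least one of $g_{\tau,0}\cdot\beta^\tau$ and $g_{\tau,1}\cdot\beta^\tau$ is nonzero. The bit $s_\tau$ is uniform and independent of $\beta^\tau$. Hence the number $F$ of indices $\tau$ with $g_{\tau,1-s_\tau}\cdot\beta^\tau\ne0$ has expectation at least $T/2$.

Let $J$ be the set of variables used during the last $T+1\le\lfloor k\log m\rfloor$ dates. Apply $(\ast)$ to these $F$ indices. Since $\delta F\le\delta T\le\Lambda$, we obtain $|J|\ge\delta F$. By (2),
$$\mathbb E|J|\ge\delta T/2\ge c_0L_\varepsilon(k,m)/8.$$

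It remains to remove the negative entries. Change the sign of every variable in an even layer, leaving $X_0$ unchanged. In each row with $y=0$, the nonzero entries are now all $1$ or all $-1$. Negate the rows of the second kind. Since the intercept is zero, neither operation changes which sets fit perfectly at any date. All entries are now in $\{0,1\}$. □

**Proof of Theorem 2:**

Set
$$N=2\left\lfloor\tfrac12\min\{n,\delta T\}\right\rfloor,\qquad G=\min\{N,T\},\qquad\theta=\frac G{4N},\qquad B=\lfloor N/64\rfloor.$$
Note that $\delta G\ge N$ and $N\le\Lambda\le m$. By (2), it suffices to show that the expected cost over the first $N$ dates is at least a constant times $N$.

*The distributions.* Write (3) and (4) as $E\beta=0$. Let $M$ be a positive integer, to be specified below. In state $s$, an observation is drawn as follows.

- With probability $1/4$ it is an *anchor*: $(e_0,1)$ or $(-e_0,-1)$, with equal probabilities.
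- With probability $\theta$ it is a *clue*: $(Mg_{\tau,1-s_\tau},0)$, with $\tau$ uniform in $[T]$.
- Otherwise it is *background*: $(ME^{\top}\lambda,0)$, where the entries of $\lambda$ are independent and uniform in $[8m]$.

In every case $y=x\cdot\beta(s)$. Background observations have probability at least $1/2$. We may assume that the agent is told the type of each observation and the position of each clue. Given her information, the bits in positions not yet drawn are independent and uniform.

*Conjectures.* At each date $t$, select a vector $\beta^t\in V$ that has $\beta^t_0=1$ and is orthogonal to all clues so far. Such vectors exist, since $\beta(s)$ is one. Make the selection by a fixed rule that depends only on $K_t$ and these clues, and choose a vector supported on $K_t$ whenever possible. Call date $t+1$ a *refutation* if it brings a clue with $x_{t+1}\cdot\beta^t\ne0$.

*Three events.* We claim that the probability of each of the following events tends to 1 as $G\to\infty$. For fixed $r$, the convergence is uniform over the strategy and the other parameters.

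(i) At every date $t\ge N/2$, some anchor has occurred, and the mean $\bar y$ of $Y$ over the anchors satisfies $\bar y^2\le r/2$.

(ii) Every vector that has at most $B$ nonzero coordinates and is orthogonal to the background rows of the first $N/2$ dates belongs to $V$.

(iii) At least $G/64$ of the dates $N/2+1,\dots,N$ are refutations.

For (i), the claim follows from the strong law of large numbers, as $N\ge G$.

For (ii), the first $N/2$ dates contain at least $2B$ background rows with probability tending to 1. Fix a set of $B$ coordinates. Let $Z_i$ be the space of vectors supported on it and orthogonal to the first $i$ background rows. If $Z_i\not\subseteq V$, pick $\beta\in Z_i$ with $E\beta\ne0$. The next background row is orthogonal to $\beta$ with probability at most $1/(8m)$. Otherwise the dimension drops.

If $Z_{2B}\not\subseteq V$, then no earlier $Z_i$ is contained in $V$, and the dimension has failed to drop at least $B$ times. This has probability at most $\binom{2B}B(8m)^{-B}\le(2m)^{-B}$. A union bound over at most $m^B$ sets of coordinates gives $2^{-B}$, which tends to 0.

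For (iii), suppose that at most $T/2$ positions have been drawn so far. The next observation is a clue in a new position with probability at least $\theta/2$. By (5), such a clue is a refutation with probability at least $1/2$.

Call a date a *success* if it is a refutation, or if more than $T/2$ positions were drawn before it. The number of successes among dates $N/2+1,\dots,N$ stochastically dominates a binomial variable with mean $(N/2)(\theta/4)=G/32$. The number of clues in the first $N$ dates is binomial with mean $G/4$. By Chebyshev's inequality, with probability tending to 1 there are at least $G/64$ successes and at most $G/2\le T/2$ clues. In that case every success is a refutation.

*The choice of $M$.* Consider the finite collection of all vectors $g_{\tau,e}$ and $E^\top\lambda$. Let $H$ be a subcollection and $K$ a set of variables. Suppose that every vector supported on $K$ and orthogonal to $H$ has $\beta_0=0$. On vectors supported on $K$, the functional $\beta_0$ is then a linear combination of the functionals $g\cdot\beta$ with $g\in H$. So, for some $\Gamma$,
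$$|\beta_0|\le\Gamma\max_{g\in H}|g\cdot\beta|\qquad\text{for all $\beta$ supported on }K,\tag{7}$$
where an empty maximum is zero. There are finitely many pairs $(K,H)$, so one $\Gamma$ serves for all. Choose $M>8\Gamma\sqrt N/r$.

**Claim.** *Assume (i), and let $N/2\le t\le N$. Then $K_t$ supports a vector that has $\beta_0=1$ and is orthogonal to all clues and background rows up to date $t$.*

Suppose not. Then (7) applies to $K_t$, with $H$ the set of these rows divided by $M$. Let $\alpha$ and $\beta$ be a least squares intercept and coefficient vector for $K_t$. Denote the residual and total sums of squares by $SSE$ and $SST$, and let $\nu$ be the number of anchors so far. Then
$$SSE\le SST\le\nu\le N,$$
so every residual is at most $\sqrt N$ in absolute value.

By (i), anchors of both signs have occurred. The residuals of two opposite anchors sum to $-2\alpha$, so $|\alpha|\le\sqrt N$. It follows that $|g\cdot\beta|\le2\sqrt N/M$ for every $g\in H$. By (7), $|\beta_0|<r/4$.

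The residual at an anchor is $(1-\beta_0)y-\alpha$. Counting only the anchors,
$$SSE\ge(1-\beta_0)^2(1-\bar y^2)\,\nu\ge(1-r/2)^2\nu>(1-r)\,SST.$$
This contradicts the adequacy of $K_t$, and proves the claim.

*Conclusion.* Assume (i)–(iii), and put $J=K_1\cup\dots\cup K_N$. We show that $|J|\ge N/64$. This is immediate if $|J|>B$.

If $|J|\le B$, the vectors supplied by the claim belong to $V$, by (ii). Hence $\beta^t$ is supported on $K_t\subseteq J$ for all $N/2\le t\le N$. Apply $(\ast)$ to the conjectures refuted at dates $N/2+1,\dots,N$ and to the clues that refuted them. By (iii),
$$|J|\ge\min\{\Lambda,\;\delta G/64\}\ge N/64.$$

Choose $G_0=G_0(r)$ so that (i)–(iii) hold together with probability at least $1/2$ whenever $G\ge G_0$. Take $C\ge4G_0$, so that $T\ge G_0$ by (2).

If $N\ge G_0$, then $G\ge G_0$, and the expected cost is at least $N/128$. If $N<G_0$, observe that the first two observations are opposite anchors with probability $1/32$. The empty set is then inadequate, so the expected cost is at least $1/32\ge N/(32G_0)$. □
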